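# A Sharp Berry–Esseen Theorem for Isotonic Regression without Local Shape Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise limit theorems for the isotonic least squares estimator (LSE) require the rescaled regression function to converge to a local shape. The triangular array theorem of Mallick, Sarkar and Kuchibhotla (2023) allows very general shapes but has no error bound. We replace it by a finite-sample inequality that holds for every monotone regression function and every continuous covariate distribution. The Kolmogorov distance between the LSE and its Brownian counterpart is at most a constant times a truncated moment of the errors. With three moments the bound is of order $m_n^{-1/2}$, where $m_n$ is an explicit local sample size. The bound is sharp at each individual regression function. It yields the triangular array limit theorem without a growth condition on the shape, under a Lindeberg condition that cannot be omitted. At interior points of a random design, it also removes the logarithmic factors and the exponential moments from the bounds of Han and Kato (2022).

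## 1. Introduction

In many regression problems the direction of a relationship is known while its form is not. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with a law that may depend on $n$, and let $f_{0,n}(x)=\mathbb E[Y_i|X_i=x]$ be non-decreasing. The errors $\xi_i=Y_i-f_{0,n}(X_i)$ need not be independent of the covariates. We write $\sigma_n^2(x)$ for their conditional variance and $H_n$ for the distribution function of $X_i$. The isotonic LSE $\widehat f_n$ is any non-decreasing minimizer of $\sum_i(Y_i-f(X_i))^2$. At a design point $x$,
$$\widehat f_n(x)=\max_{y\le x}\min_{z\ge x}\mathrm{Av}[y,z]=\min_{z\ge x}\max_{y\le x}\mathrm{Av}[y,z],\tag{1}$$
where $\mathrm{Av}[y,z]$ is the average of the responses with covariates in $[y,z]$.

The distribution theory of $\widehat f_n(x_0)$ goes back to Brunk (1970). Wright (1981) treated functions that behave like a power near $x_0$. Cator (2011) obtained rates for general monotone functions and, in white noise, limit laws under regular variation. Kieffer and Rohde (2025) studied the transition from increasing to flat functions in binary regression. Mallick, Sarkar and Kuchibhotla (2023), henceforth MSK, assume that for some $s_n\to\infty$ with $s_n/n\to0$,
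$$\sqrt{n/s_n}\,\big(f_{0,n}(x_0+c/s_n)-f_{0,n}(x_0)\big)\to\psi(c),\tag{2}$$
where $\psi$ satisfies a growth condition. They also assume that, near $x_0$, the covariate density and the error variance approach positive constants $h_0$ and $\sigma_0^2$. After a change of scale, their Theorem 2.2 asserts that
$$\sqrt{n/s_n}\,\big(\widehat f_n(x_0)-f_{0,n}(x_0)\big)\overset d\to\mathbf{slGCM}\Big[\sigma_0h_0^{-1/2}B(t)+\int_0^t\psi:\ t\in\mathbb R\Big](0).\tag{3}$$
Here $B$ is two-sided Brownian motion, and $\mathbf{slGCM}[\cdot](0)$ is the left derivative at zero of the greatest convex minorant.

Much less is known about the accuracy of these approximations. The closest result is that of Han and Kato (2022). They consider a fixed function with a two-term Taylor expansion, and i.i.d. sub-exponential errors independent of the design. Their bounds contain powers of $\log n$; in the cube root case the bound is $n^{-1/3}(\log n)^\zeta$. MSK (Section 3.1) point out that no Berry–Esseen bound is available in their setting, and that one is needed to understand the coverage of confidence intervals.

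**Main contributions.** We compare $\widehat f_n(x_0)$ with a Brownian slope whose drift is built from $f_{0,n}$ itself, so that no limit such as (2) is needed.

1. Theorem 2.1 bounds the error of this approximation for every $n$, every monotone $f_{0,n}$ and every continuous $H_n$. The errors need only two moments, and their variance may be discontinuous. The constant depends only on the ratio of the upper and lower variance bounds.
2. Theorem 2.3 gives a matching lower bound at each regression function and each covariate distribution.
3. Corollary 2.4 proves (3) without the growth condition, and supplies a Lindeberg condition that is missing from the statement in MSK. Corollary 2.6 gives Chernoff-type rates without logarithms under three moments.

**Method of proof.** The problem reduces to comparing the minima of two random walks with convex drift. Nagaev (1970) and Sakhanenko (1974) found the optimal rate in such boundary problems for i.i.d. increments, with a constant that grows with the Lipschitz constant of the boundary. Our increments are not identically distributed and our boundaries may be arbitrarily steep. We use Lindeberg's replacement method with the Brownian survival probability as test function, a classical device in boundary problems; see Keener (2013). The killed walk is estimated by splitting and time reversal, as in Denisov and Wachtel (2015). The main work is to show that the one-step errors have a sum that is bounded uniformly over all convex drifts.

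**Organization.** Section 2 states the results and reduces the main theorem to two propositions. Section 3 gives a consequence for confidence intervals, and Section 4 discusses what remains open. The remaining proofs are in the appendices.

## 2. Results for Isotonic Regression

### 2.1. Finite-Sample Distribution of the LSE

Fix $n$ and $x_0$. We make two assumptions.

**(B1)** The $(X_i,Y_i)$ are i.i.d., $\mathbb E|Y_i|<\infty$, and $f_{0,n}$ is non-decreasing. For some $\underline\sigma>0$ and $\kappa\ge1$, we have $\underline\sigma^2\le\sigma_n^2(x)\le\kappa\underline\sigma^2$ for all $x$.

**(B2)** $H_n$ is continuous and $0<H_n(x_0)<1$.

We measure distance from $x_0$ by the expected number of observations. For $t\in I_n=(-nH_n(x_0),\,n-nH_n(x_0))$, put
$$x_n(t)=H_n^{-1}\big(H_n(x_0)+t/n\big),\qquad \mu_n(t)=f_{0,n}(x_n(t)).$$
Set $\mu_n=-\infty$ to the left of $I_n$ and $\mu_n=+\infty$ to its right. Define
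$$Z_n=\mathbf{slGCM}\Big[\int_0^t\mu_n(s)\,ds+\int_0^t\sigma_n(x_n(s))\,dB(s):\ t\in \overline{I_n}\Big](0),$$
$$m_n=\sup\big\{t>0:\ t\,(\mu_n(t)-\mu_n(-t))^2\le\underline\sigma^2\big\},\qquad
\ell_n=\sup_x\mathbb E\Big[\frac{\xi_1^2}{\underline\sigma^2}\min\Big\{1,\frac{|\xi_1|}{\underline\sigma\sqrt{m_n}}\Big\}\,\Big|\,X_1=x\Big].$$

**Theorem 2.1.** *Under (B1) and (B2), $Z_n$ has a continuous distribution, and*
$$\Delta_n:=\sup_{a\in\mathbb R}\big|\mathbb P(\widehat f_n(x_0)\le a)-\mathbb P(Z_n\le a)\big|\le C_\kappa\,\ell_n,$$
*where $C_\kappa$ depends only on $\kappa$. In particular, for $2<p\le3$,*
$$\Delta_n\le C_\kappa\,\frac{\sup_x\mathbb E[|\xi_1|^p\,|\,X_1=x]}{\underline\sigma^p\,m_n^{(p-2)/2}}.$$

The proof is given in Section 2.3 and Appendices A and B.

**Remark 2.2 (On the local sample size).** The number $m_n$ is the window size at which the increase of the signal equals the noise level of an average. Similar balance equations define the rates in Cator (2011). Han and Kato (2022) also interpret their rates through an effective sample size. The quantity $\ell_n$ is the one that controls the central limit theorem for an average of $m_n$ i.i.d. errors (Katz, 1963).

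The next result shows that the bound cannot be improved at any regression function. It is proved in Appendix C.

**Theorem 2.3.** *There are universal positive constants $c,m_0,\kappa_0$ with the following property. Let $n$, $H_n$, $x_0$ satisfy (B2). Let $f_{0,n}$ be any non-decreasing $H_n$-integrable function for which $m_n\ge m_0$, where $\underline\sigma=1$.*

1. *There is a conditional error law with $\sigma_n\equiv1$ and $|\xi_i|\le5/2$ under which $\widehat f_n(x_0)$ has an atom of mass at least $c\,m_n^{-1/2}$. Thus no continuous distribution approximates it to a better order.*
2. *For every $\epsilon\in[m_n^{-1/2},1]$, there is an error law satisfying (B1) with $\kappa=\kappa_0$ such that $\ell_n\le\epsilon/c$ and $\Delta_n\ge c\,\epsilon$.*

### 2.2. Applications of Theorem 2.1

We first return to the setting of MSK. Both corollaries below are proved in Appendix D.

**Corollary 2.4.** *Consider a triangular array with non-decreasing $f_{0,n}$, continuous $H_n$ and $\sup_{n,x}\sigma_n(x)<\infty$. Let $H_n$ have a density $h_n$ on a fixed neighborhood $\mathcal N$ of $x_0$. Suppose that $h_n(y_n)\to h_0\in(0,\infty)$ and $\sigma_n(y_n)\to\sigma_0>0$ whenever $y_n\to x_0$. Let (2) hold for almost every $c$, where $\psi:\mathbb R\to[-\infty,\infty]$ is non-decreasing, finite near zero, and not almost everywhere zero. If*
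$$\sup_{x\in\mathcal N}\mathbb E\big[\xi_1^2\mathbf 1\{|\xi_1|>\epsilon\sqrt{n/s_n}\}\,\big|\,X_1=x\big]\to0\quad\text{for every }\epsilon>0,\tag{4}$$
*then (3) holds. Moreover, $m_n\asymp n/s_n$ for any fixed $\underline\sigma$. Hence $\Delta_n=O(\sqrt{s_n/n})$ if (B1) holds with fixed constants and the conditional third moments are uniformly bounded.*

**Remark 2.5 (Comparison with MSK).** Their condition $\limsup_{|c|\to\infty}|c(\psi(3c/2)-\psi(c))|=\infty$ is not needed. It fails, for instance, whenever $\psi$ is constant far from zero on both sides. We exclude a $\psi$ that is infinite on all of $(0,\infty)$ or $(-\infty,0)$, since the right side of (3) is then not finite.

Condition (4) does not appear in MSK, but it cannot be dropped. Let $X_i$ be uniform on $(-1,1)$ and $f_{0,n}(x)=x$. Let $\xi_i=\pm n$ with probability $1/(2n^2)$ each, and $\xi_i=0$ otherwise. Their assumptions hold. Yet all errors vanish with probability at least $1-1/n$, so $n^{1/3}\widehat f_n(0)\to0$ in probability.

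The convergence in (2) can be arbitrarily slow. A rate of convergence to the limit law, as opposed to $Z_n$, therefore needs a remainder bound.

**Corollary 2.6.** *Let the law of $(X_i,Y_i)$ be fixed and satisfy (B1) and (B2), with constant variance $\sigma_0^2$. Let $\sup_x\mathbb E[|\xi_1|^p|X_1=x]<\infty$ for some $p\in(2,3]$. Suppose that for some $A,\theta,\gamma>0$,*
$$f_0\big(H^{-1}(H(x_0)+u)\big)-f_0(x_0)=A|u|^\theta\mathrm{sgn}(u)+O(|u|^{\theta+\gamma})\quad\text{as }u\to0.$$
*Then the Kolmogorov distance between $(n/\sigma_0^2)^{\theta/(2\theta+1)}(\widehat f_n(x_0)-f_0(x_0))$ and $\mathbf{slGCM}[B(t)+A|t|^{\theta+1}/(\theta+1)](0)$ is*
$$O\big(n^{-\min\{\gamma,\,(p-2)\theta\}/(2\theta+1)}\big).$$

For $p=3$, this is the rate in Theorem 2.2 of Han and Kato (2022) for an interior point and a random design, without their logarithmic factor. For $\theta=\gamma=1$ it is $n^{-1/3}$.

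In the next two examples, $\underline\sigma=1$ and the conditional third moments are bounded. Constants depend only on that bound and on $\kappa$.

**Example 2.1 (Weak signals).** Let $X_i$ be uniform on $(0,1)$, $x_0=1/2$ and $f_{0,n}(x)=\epsilon_nx$. Then $m_n=\min\{n/2,(n/(2\epsilon_n))^{2/3}\}$, so
$$\Delta_n\le C\{(\epsilon_n/n)^{1/3}+n^{-1/2}\}.$$
One inequality covers the Chernoff regime, the flat regime and the transition between them. Only the first is covered by (3).

**Example 2.2 (No smoothness).** Let $f_{0,n}$ have total increase at most $V$, and let $x_0$ vary. By Markov's inequality, the points at which $m_n<t$ have $H_n$-measure at most $2t/n+2Vt^{3/2}/n$. Integrating gives
$$\int\Delta_n(x_0)\,dH_n(x_0)\le C\{(V/n)^{1/3}+n^{-1/2}\}.$$
The cube root rate thus holds on average for every bounded monotone function.

### 2.3. Proof of Theorem 2.1

Rescale so that $\underline\sigma=1$. Write $\mu=\mu_n$ and $\sigma(t)=\sigma_n(x_n(t))$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\kappa$.

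The *depth* of a path $S$ starting at zero is $-\min S$. A *profile* on $(0,N)$ consists of a non-decreasing integrable drift $d$ and a measurable function $\sigma$ with $1\le\sigma^2\le\kappa$. We put $d=+\infty$ beyond $N$. The process of the profile is $\int_0^td+\int_0^t\sigma\,dB$, $0\le t\le N$.

The points $T_i=n(H_n(X_i)-H_n(x_0))$ are uniform on $I_n$, and $X_i=x_n(T_i)$ almost surely. Relabel the data so that $\dots<T_{-1}<0<T_1<\dots$, and put $\mu_j=\mu(T_j)$. Given the design $\mathcal X$, the relabeled errors are independent and retain their conditional laws (Bhattacharya, 1974, Lemma 1). For a fixed level $a$, define three pairs of depths.

- $R$ and $L$ belong to the walks with increments $Y_j-a$ and $a-Y_{-j}$, $j\ge1$. In both walks the conditional means of the increments are non-decreasing.
- $R^*$ and $L^*$ belong to their conditionally independent Brownian counterparts. On $(j-1,j]$, the profile equals the conditional mean and standard deviation of the $j$th increment.
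- $R^\circ$ and $L^\circ$ belong to independent processes with profiles $(\mu(t)-a,\sigma(t))$ and $(a-\mu(-t),\sigma(-t))$.

We use the standard switching argument (Groeneboom and Jongbloed, 2014, Chapter 3). Suppose there are observations on both sides of $x_0$. If $L>R$, then $L$ is attained at some $j\ge1$. Every block from $-j$ to an index at least $-1$ then has $\sum(Y_i-a)\ge L-R>0$. By (1), the fitted value at index $-1$ exceeds $a$. Arguing in the same way on the right, we get
$$L>R\Rightarrow\widehat f_n(x_0)>a,\qquad L<R\Rightarrow\widehat f_n(x_0)<a,\qquad L=R>0\Rightarrow\widehat f_n(x_0)=a.\tag{5}$$
Likewise, realize $L^\circ$ and $R^\circ$ from the process defining $Z_n$. Then $L^\circ>R^\circ$ implies $Z_n>a$, and $L^\circ<R^\circ$ implies $Z_n<a$. Brownian depths have no atoms, by Lemma A.2(a). Hence $\mathbb P(Z_n=a)=0$ and $\mathbb P(Z_n>a)=\mathbb P(L^\circ>R^\circ)$.

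The first proposition is the fixed-design form of the theorem. The second accounts for the randomness of the design.

**Proposition 2.7.** *Fix the design. Let $m\ge1$ be an integer such that each side has at least $m$ observations and $\mu_m-\mu_{-m}\le m^{-1/2}$. Let $\beta\ge1$ and $\varepsilon=\beta/\sqrt m$. Suppose the errors are independent and centered, with*
$$1\le\mathbb E\xi_j^2\le\kappa,\qquad\mathbb E[\xi_j^2\min(|\xi_j|,r)]\le\beta+\varepsilon r\quad\text{for all }r>0.\tag{6}$$
*Then, for every $a$, both $\mathbb P(L>R)$ and $\mathbb P(L\ge R)$ are within $C\varepsilon$ of $\mathbb P(L^*>R^*)$.*

**Proposition 2.8.** *Under (B1) and (B2), $|\mathbb P(L^*>R^*)-\mathbb P(L^\circ>R^\circ)|\le Cm_n^{-1/2}$ for every $a$.*

Since $\mathbb E[\xi_1^2;|\xi_1|\ge1/2\,|X_1]\ge3/4$, we have $\ell_n\ge\frac34\min\{1,1/(2\sqrt{m_n})\}$. We may therefore assume that $m_n$ is large and that $m_n^{-1/2}\le3\ell_n$.

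Let $\mathcal D$ be the event that each of $(-m_n,0)$ and $(0,m_n)$ contains at least $\lfloor m_n/2\rfloor$ of the $T_i$. Chebyshev's inequality gives $\mathbb P(\mathcal D^c)\le C/m_n$. On $\mathcal D$, Proposition 2.7 applies with $m=\lfloor m_n/2\rfloor$ and $\beta=1+\ell_n\sqrt{m_n}$, and then $\ell_n\le\varepsilon\le C\ell_n$. Averaging over the design and using Proposition 2.8,
$$\mathbb P(L^\circ>R^\circ)-C\ell_n\le\mathbb P(L>R)\le\mathbb P(L\ge R)\le\mathbb P(L^\circ>R^\circ)+C\ell_n.\tag{7}$$
The theorem follows from (5). ∎

## 3. Inference for Isotonic Regression

The HulC interval of Kuchibhotla, Balakrishnan and Wasserman (2024) is the range of estimates computed on about $B_\alpha=\lceil\log_2(2/\alpha)\rceil$ disjoint batches. By their Theorem 2, in the form quoted by MSK, its miscoverage is at most $\alpha\{1+2(B_\alpha\mathsf b)^2e^{2B_\alpha\mathsf b}\}$. Here $\mathsf b$ is the largest median bias of a batch estimate, and the median bias at sample size $n$ is
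$$\mathsf b_n=\Big(\tfrac12-\min\big\{\mathbb P(\widehat f_n(x_0)\le f_{0,n}(x_0)),\ \mathbb P(\widehat f_n(x_0)\ge f_{0,n}(x_0))\big\}\Big)_+.$$
MSK show that local symmetry makes the limit law median unbiased. The following is a finite-sample counterpart.

**Corollary 3.1.** *Under (B1) and (B2), $\mathsf b_n$ is within $C_\kappa\ell_n$ of $|\mathbb P(Z_n>f_{0,n}(x_0))-\frac12|$. Suppose in addition that $\mu_n-f_{0,n}(x_0)$ is odd and $\sigma_n\circ x_n$ is even, almost everywhere on some $(-w,w)\subset I_n$. Then, with $g=\mu_n(w/2)-f_{0,n}(x_0)$,*
$$\mathsf b_n\le C_\kappa\big\{\ell_n+\exp(-c_\kappa wg^2/\underline\sigma^2)\big\}.$$

*Proof.* The first claim follows from Theorem 2.1. For the second, take $a=f_{0,n}(x_0)$. The depths of the two population processes on $[0,w]$ are i.i.d. and continuous, so each is the larger with probability $1/2$. For $t\ge w$, each accumulated drift is at least $gt/2$. Thus either process is non-positive somewhere after $w$ with probability at most $C\exp(-cwg^2/\underline\sigma^2)$. ∎

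When the exponential term is negligible and third moments are bounded, the miscoverage for fixed $\alpha$ is at most $\alpha(1+O(1/m))$, where $m$ is the local sample size of a batch.

## 4. Discussion

The Brownian approximation to the isotonic LSE needs no assumption on the local shape of the regression function. Its worst-case accuracy depends on that function only through $m_n$. Conditions such as (2) serve only to make the law of $Z_n$ converge.

Some questions remain. We have not computed $C_\kappa$. Theorem 2.1 requires a lower bound on the variance at every $x$, and we remove this only asymptotically, in Corollary 2.4. Covariate distributions with atoms and dependent observations are not covered.

# Appendices

## Appendix A. Proof of Proposition 2.7

We may assume $\varepsilon\le1/8$. Consider a walk $S_j=\sum_{l\le j}(d_l+\xi_l)$, $0\le j\le N$, where $d_1\le\dots\le d_N$ and the $\xi_l$ satisfy (6). Put $d_j=\infty$ for $j>N$. Let $M$ be its depth and $M^*$ the depth of its Brownian counterpart. Write
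$$\Sigma_j=\sum_{l\le j}\xi_l,\qquad\mathcal Q(W)=\sup_x\mathbb P(x\le W\le x+\beta),\qquad\chi(x)=\frac1{(1+x)^2}+\frac\varepsilon{1+x}.$$
Condition (6) is preserved by sign changes and reordering. It implies $\mathbb E[\xi_l^2;|\xi_l|>r]\le\beta/r+\varepsilon$.

**Lemma A.1.** *Let $x,y,b\ge0$ and $k\ge1$.*

(a) $\mathcal Q(\Sigma_k)\le C\beta/\sqrt k$.

(b) $\mathbb P(y+\Sigma_j+bj\ge0\text{ for all }j\le k)\le C\{(y+\beta)(b+k^{-1/2})+\varepsilon\}$.

(c) *If $d_m\le b$, then* $\mathcal Q(M)\le C\beta(b+m^{-1/2})$.

(d) *If $0<\delta\le1/\beta$, then* $\mathbb P(\max_j(\Sigma_j-\delta j)>x)\le C\chi(\delta x)$.

*Proof.* (a) By Esseen (1968), an interval of length $\lambda$ contains $\Sigma_k$ with probability at most $C\lambda(\sum_{l\le k}\mathbb E\min(\tilde\xi_l^2,\lambda^2))^{-1/2}$. Here $\tilde\xi_l$ is the difference of two independent copies of $\xi_l$. Take $\lambda=16\beta$. Clipping $\xi_l$ at $\pm\lambda/2$ changes it by at most $1/2$ in $L^2$, so the clipped variable has variance at least $1/4$. Hence $\mathbb E\min(\tilde\xi_l^2,\lambda^2)\ge1/2$.

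(b) Put $r=1/(48(b+k^{-1/2}))$ and $K=96(\beta+\varepsilon r)$. It suffices to prove the bound $C(y+K)/r$ when $y+K\le r$. Let $\varphi(s)=s+\sqrt{Ks}-s^2/(8r)$ on $[0,4r]$, extended continuously by constants on both sides. This function is non-decreasing, and concave on $[0,\infty)$. For $s\in[K,2r]$ we have $\varphi'(s)\le3/2$ and, for all $h$,
$$\varphi(s+h)\le\varphi(s)+h\varphi'(s)-\frac{h^2}2\Big(\frac K{8s^2}+\frac1{4r}\Big)\mathbf 1\{|h|\le s/2\}+\frac32|h|\mathbf 1\{|h|>s\}.$$
Also $\mathbb E[\xi_l^2;|\xi_l|\le s/2]\ge1/2$ and $\mathbb E[|\xi_l|;|\xi_l|>s]\le K/(48s^2)$. Thus $\mathbb E\varphi(s+\xi_l)\le\varphi(s)-1/(16r)$.

Let $W_j=K+y+\Sigma_j+bj$. Since $3b/2\le1/(32r)$, the sequence $\varphi(W_j)+j/(32r)$ is a non-negative supermartingale until $W_j$ leaves $[K,r]$. It starts at most at $2(y+K)$. On the event in (b), its value at that exit time or at time $k$, whichever comes first, is at least $7r/8$. Optional stopping proves the claim.

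(c) Let $k=\lfloor m/2\rfloor$, and let $\rho$ be the first time that $S_j\le-x$. Suppose $M\in[x,x+\beta]$. If $\rho\le k$, the walk falls by at most $\beta$ from $S_\rho$ during the next $k$ steps, and (b) applies. If $\rho>k$, then $M=-S_k+\max_{j\ge k}(S_k-S_j)$. The two summands are independent, and (a) applies.

(d) Stop when $\Sigma_j$ first exceeds $z$ and use Kolmogorov's inequality twice. This gives the Hoffmann-Jørgensen bound
$$\mathbb P\big(\max_{j\le k}\Sigma_j>3z\big)\le k(\beta+\varepsilon z)/z^3+(\kappa k/z^2)^2.$$
Assume $\delta x\ge1$. For $l\ge0$, apply this to the indices with $2^lx\le x+\delta j<2^{l+1}x$, taking $3z=2^lx$. As $\beta\delta\le1$, these indices contribute at most $C\{(2^l\delta x)^{-2}+\varepsilon(2^l\delta x)^{-1}\}$. Sum over $l$. ∎

For the process $S$ of a profile, put $M_t=\max_{t\le s\le N}(S(t)-S(s))$ and $u(t,y)=\mathbb P(M_t<y)$. Part (a) below is related to the anti-concentration inequality of Han and Kato (2022) for Lipschitz drifts.

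**Lemma A.2.** *Let $b>0$ and $q\ge0$.*

(a) *If $d\le b$ on $(t,t+b^{-2})$, then $M_t$ has a density bounded by $Cb$.*

(b) *If $d\ge\delta>0$ after $t$, then $\mathbb P(M_t\ge y)\le e^{-2\delta y/\kappa}$ for $y\ge0$. If, moreover, $M'$ is the depth of an independent process with drift at most $m^{-1/2}-\delta$ on $(0,m)$, then $\mathbb P(M_t\ge M')\le Ce^{-c\delta^2m}$.*

(c) *If $d\ge-q$ after $t$, then $|\partial_y^ku(t,y)|\le C\min(y,1/q)^{-k}$ for $y>0$ and $k=1,2,3$. If the hypothesis of (a) also holds, then, with $r=1/(b+q)$ and $\omega(y)=\min(y/r,r/y)^{1/2}$,*
$$|\partial_y^ku(t,y)|\le Cb\,\{y^{1-k}\omega(y)+q^{k-1}\},\qquad k=2,3.\tag{A.1}$$

*Proof.* We use the variance time $v=\int_t^s\sigma^2$, which lies between $s-t$ and $\kappa(s-t)$.

(a) Argue as in Lemma A.1(c), splitting at $t+b^{-2}/2$. A Brownian motion with drift $b$ stays above $-h$ for a time $b^{-2}/2$ with probability at most $Cbh$. A Gaussian variable of variance at least $b^{-2}/2$ has density at most $b$.

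(b) The first bound follows from the exponential law of the minimum of Brownian motion with drift $\delta/\kappa$. For the second, assume $\delta\sqrt m\ge2$. Then $M'$ is at least $\delta m/2$ minus a centered Gaussian variable of variance at most $\kappa m$. Compare both depths with $\delta m/4$.

(c) Let $w(v,x)=u(s,x+\int_t^sd)$, extended by $1$ after the terminal time. This is the probability that standard Brownian motion avoids a closed obstacle. It therefore solves the backward heat equation off the obstacle.

Let $\varrho=\min(y,1/q)$. The obstacle has height at most $qv$, so it misses the box $[0,\varrho^2/4]\times[y-\varrho/2,y+\varrho/2]$. By the interior estimate for the heat equation, the $k$th space derivative of a solution at $(0,y)$ is at most $C\varrho^{-k}$ times its oscillation on this box. This proves the first claim.

Now assume the hypothesis of (a). Part (a), with $2b$ in place of $b$, gives $0\le\partial_yu\le Cb$ for $v\le b^{-2}/2$. If $b\varrho\le1$, we may apply the interior estimate to $\partial_xw$. In all cases, therefore,
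$$|\partial_y^ku(t,y)|\le C\min(\varrho^{-k},b\varrho^{1-k}).$$
This gives (A.1) for $y>r$. Indeed, if $q\ge b$, then $\varrho\ge1/(2q)$. If $q<b$, then $\varrho^{-k}\le y^{-k}+q^k\le2by^{1-k}(r/y)+bq^{k-1}$.

Let $y\le r$ and $v_1=r^2/2$. Write $\bar u(v,\cdot)$ for the odd extension of $u(s,\cdot)$ from the positive half-line. There, $\partial_v\bar u+\frac12\partial_y^2\bar u=-F$, where $F=d\sigma^{-2}\partial_yu$ satisfies $|F|\le Cb/r$ for $v\le v_1$. Extend $F$ oddly, and let $\phi_v$ be the $N(0,v)$ density. Itô's formula for Brownian motion killed at zero gives
$$\bar u(v,\cdot)=\phi_{v_1-v}*\bar u(v_1,\cdot)+\int_v^{v_1}\phi_{v'-v}*F(v',\cdot)\,dv'.$$
Differentiate in space, and use $\|\phi_v^{(k)}\|_1\le Cv^{-k/2}$ and $\partial_v\phi_v=\phi_v''/2$. The oscillation of $\partial_y\bar u$ on $[0,y^2/4]\times[0,2y]$ is then at most
$$\frac{Cby}r+\frac{Cb}r\int_0^{r^2}\min\big(v^{-1/2},y/v\big)\,dv\le Cb\,(y/r)^{1/2}.$$
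Since $|d|\le1/r$ here, this rectangle contains the image of the box above. The interior estimate for $\partial_xw$ now gives (A.1). ∎

For $0\le j\le N$, let $t_j$ be the largest integer $t\ge1$ with $d_{j+t}\le t^{-1/2}$, and let $t_j=0$ if there is none. Put
$$b_j=(t_j\vee1)^{-1/2},\qquad q_j=\max(-d_j,0).$$
Let $u_j=u(j,\cdot)$ for the Brownian counterpart of the walk. The one-step error is
$$\mathcal E_j(y)=|\mathbb Eu_j(y+d_j+\xi_j)-u_{j-1}(y)|,\qquad y>0.$$

**Lemma A.3.** *If $d_1\ge-1$, then $\mathcal E_j(y)\le\mathcal K_j(y)+Cb_jq_j(\beta q_j+\varepsilon)$, where $\mathcal K_j\ge0$ and, for every $z>0$,*
$$\int_0^\infty\mathcal K_j(y)\,dy\le Cb_j,\qquad\int_0^\infty\min(y,z)\mathcal K_j(y)\,dy\le Cb_j(\beta+\varepsilon z).$$
*If $d_j\ge0$, then also $\mathcal E_j(y)\le C(\beta+\varepsilon y)/y^3$.*

*Proof.* Put $x=y+d_j\ge y-1$. Let $\zeta$ and $\Xi$ be the increment and the oscillation of the Brownian noise on $[j-1,j]$.

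The difference $\mathbb Eu_j(x+\zeta)-u_{j-1}(y)$ is the expectation of $u_j(x+\zeta)$ over paths that hit zero during this step. On those paths, $\Xi\ge y-1$ and $x+\zeta\le d_j^++\Xi$. If $t_j\ge1$, then $d_j\le1$ and $u_j$ is $Cb_j$-Lipschitz. If $t_j=0$, then $u_j\le1=b_j$. In both cases the difference is at most $Cb_je^{-y}$, which is consistent with both claims. It remains to bound $|\mathbb Eu_j(x+\xi_j)-\mathbb Eu_j(x+\zeta)|$.

If $t_j=0$, then $d_{j+1}>1$. Lemma A.2(b) gives $1-u_j(x+h)\le e^{-2(y-1+h)^+/\kappa}$. The integral of this bound against $(1+y)\,dy$ is at most $C(1+h^2)$. Taking expectations at $h=\xi_j$ and $h=\zeta$ proves the first claim.

Let $t_j\ge1$. If $x\le0$, then $y\le1$, and the Lipschitz bound $Cb_j$ suffices. For $x>0$, put
$$\mathcal R(x,h)=u_j(x+h)-u_j(x)-hu_j'(x)-\tfrac12h^2u_j''(x).$$
With $q=q_j$, we have
$$|\mathcal R(x,h)|\le Cb_jh^2\{k_h(x)+q\min(q|h|,1)\},\qquad k_h(x)=\frac{\mathbf 1\{x<2|h|\}}{|h|}+\frac{\omega(x)}x\min\Big(1,\frac{|h|}x\Big).$$
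For $|h|\le x/2$, this follows from (A.1), with $k=3$ if $q|h|\le1$ and $k=2$ otherwise. For $|h|>x/2$, use $|\mathcal R|\le Cb_j|h|+h^2|u_j''(x)|$ and $q\le1/|h|+q\min(q|h|,1)$.

Since $\int_0^\infty\omega(x)x^{-1}dx=4$, we get $\int k_h\le C$ and $\int\min(x,z)k_h(x)\,dx\le C\min(|h|,z)$. The first two moments of $\xi_j$ and $\zeta$ agree, so the first claim follows from (6).

If $d_j\ge0$, the first bound in Lemma A.2(c) gives $|\mathcal R(x,h)|\le Ch^2\min(|h|,x)/x^3$, whatever the value of $t_j$. As $x\ge y$, the second claim follows. ∎

The next lemma sums the one-step errors. Its constant depends on $\kappa$ and on the constants in its hypotheses.

**Lemma A.4.** *Let $0\le\delta\le1/\beta$ and $d_1\ge-\delta$. If $\delta>0$, assume also that $d_m\le m^{-1/2}-\delta$. Let $V_0\ge0$ satisfy*
$$\mathcal Q(V_0)\le C\beta(\delta+m^{-1/2}),\qquad\mathbb P(V_0>x)\le C\chi(\delta x)\quad(x\ge0).$$
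*Let $U$ be uniform on $[0,1]$ or on $[-1,0]$. Suppose $V_0$ and $U$ are independent of each other and of the paths, and put $V=V_0+\beta U$. Then*
$$|\mathbb P(M<V)-\mathbb P(M^*<V)|\le C\varepsilon.$$

*Proof.* Let $\tau$ be the first $j\ge0$ with $V+S_j\le0$. Let $\nu_j$ be the density of $V+S_j$ on $\{\tau>j\}$. The quantity $\mathbb E[u_j(V+S_j);\tau>j]$ equals $\mathbb P(M^*<V)$ at $j=0$ and $\mathbb P(M<V)$ at $j=N$. Since $u_j$ vanishes on $(-\infty,0]$, telescoping bounds their difference by
$$\sum_{j=1}^NE_j,\qquad E_j=\int_0^\infty\nu_{j-1}(y)\mathcal E_j(y)\,dy.$$

*Step 1: the killed density.* For $i\le j-1$, a change of variables gives
$$\nu_{j-1}(y)\le\|\nu_i\|_\infty\,\mathbb P\big(y-(S_{j-1}-S_l)>0\text{ for all }i\le l\le j-1\big).\tag{A.2}$$
In particular, $\|\nu_i\|_\infty$ is non-increasing in $i$.

Let $\pi_k=\mathbb P(V_0+\beta+S_l>0\text{ for all }l\le k)$. This event contains $\{\tau>k\}$ and is independent of $U$. If $0<q\le q_k$, then $q\le\delta\le1/\beta$. The tail bound on $V_0$ and Lemma A.1(d) give
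$$\pi_k\le\mathbb P(V_0+\beta>kq/4)+\mathbb P(\Sigma_k-kq/2>kq/4)\le C\chi(kq^2).$$
The resulting bound is trivial if $q=0$ or $k=0$.

For a given $j$, put $i=\lfloor(j-1)/2\rfloor$, $i'=\lfloor i/2\rfloor$, $q=q_{i+1}$ and $\chi_j=\chi(jq^2)$. As $q\le1$, we have $\int\nu_{j-1}\le\pi_{i'}\le C\chi_j$. Integrating out $U$ gives $\|\nu_0\|_\infty\le\mathcal Q(V_0)/\beta$ and $\|\nu_i\|_\infty\le\pi_{i'}\mathcal Q(S_i-S_{i'})/\beta$. By Lemma A.1(a),
$$\|\nu_i\|_\infty\le C\theta_j,\qquad\theta_j=\min\{\delta+m^{-1/2},\ \chi_j/\sqrt j\}.$$
Put $\alpha_j=q+j^{-1/2}$. Lemma A.1(b), applied to the reversed walk in (A.2), gives $\nu_{j-1}(y)\le C\theta_j\min\{1,(y+\beta)\alpha_j+\varepsilon\}$. Now use Lemma A.3 with $z=1/\alpha_j$, together with $q_j\le q$ and $\chi_j\le2/(1+jq^2)$. We obtain
$$E_j\le Cb_j\big(\beta w_j+\varepsilon/\sqrt j\big),\qquad w_j=\theta_j\alpha_j+\chi_jq^2\le C/j.$$

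*Step 2: the initial steps.* If $j>m/2$ or $\delta\le2m^{-1/2}$, then $w_j\le C(jm)^{-1/2}$. In these cases $\beta w_j\le C\varepsilon/\sqrt j$.

Otherwise $q\in[\delta/2,\delta]$ and $\varepsilon\le1/(\delta\sqrt j)$, so $\chi_j\le C(1+\delta^2j)^{-3/2}$. Then $w_j\le C\delta/\sqrt j$ for $j\le\delta^{-2}$, and $w_j\le C\delta^2\chi_j$ for larger $j$. Thus $\sum_{j\le m/2}w_j\le C$. For these indices $t_j\ge m-j$, so $\beta b_j\le C\varepsilon$.

Consequently, for any set $\mathcal I$ of indices,
$$\sum_{j\in\mathcal I}E_j\le C\varepsilon\Big(1+\sum_{j\in\mathcal I}b_j/\sqrt j\Big).\tag{A.3}$$
Let $J=t_0+1$. The sequence $b_j$ is non-decreasing, with $J^{-1/2}\le b_j\le1$. For $j<J$ we have $t_j\ge J-1-j$, so $b_j\le C(J-j)^{-1/2}$. For $j\ge J$ we have $d_j>0$.

For $j\ge J$, put $\Lambda_j=\sum_{l=J}^jb_l$, and call $j$ *late* if $\Lambda_j>64\sqrt J$. Over the indices that are not late,
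$$\sum b_j/\sqrt j\le C\sum_{j<J}(j(J-j))^{-1/2}+64\le C.$$
By (A.3), they contribute at most $C\varepsilon$.

*Step 3: the drift before a late step.* Let $0<x<1$ and $t=\lceil x^{-2}\rceil$. If $b_l>x$, then $t>t_l$, and hence $d_{l+t}>x/2$. Therefore
$$\#\{l\in[J,j]:b_l>x\}\le\min(j-J+1,\,3x^{-2})+\#\{l\in[J,j-1]:d_l>x/2\}.$$
Integrating over $x$ gives $\Lambda_j\le4\sqrt{j-J+1}+2\sum_{l=J}^{j-1}d_l$. Also $j-J+1\le\sqrt J\Lambda_j$. For late $j$, it follows that $\sum_{l=J}^{j-1}d_l\ge\Lambda_j/4$ and $j\le2\sqrt J\Lambda_j$. With $i^*=\max(i,J-1)$, monotonicity of $d_l$ yields
$$G:=\sum_{l=i^*+1}^{j-1}d_l\ge\Lambda_j/8.$$

*Step 4: the late steps.* Use (A.2) with $i^*$ in place of $i$. Let $W_p=-\xi_{j-1}-\dots-\xi_{j-p}$ and $k=j-1-i^*$. Let $\rho$ be the first time that $y+W_p\le0$. For $y\le G/2$, the event in (A.2) implies $W_{\rho\wedge k}>G/2$. By Lemma A.1(b),
$$\mathbb EW_{\rho\wedge k}^2\le\kappa\sum_{p<k}\mathbb P(\rho>p)\le C\sqrt j\,\{\beta+\varepsilon\sqrt j+\min(y,\sqrt j)\}.$$
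On $y\le G/2$, use Chebyshev's inequality and the first claim of Lemma A.3, noting that $q_j=0$. On $y>G/2$, use its second claim. This gives
$$E_j\le C\theta_j\Big\{\frac{\sqrt j\,b_j(\beta+\varepsilon\sqrt j)}{\Lambda_j^2}+\frac\beta{\Lambda_j^2}+\frac\varepsilon{\Lambda_j}\Big\}.$$
Either $\delta=0$ or $j\ge J>m$, so $\theta_j\le C\min(m^{-1/2},j^{-1/2})$. Moreover, $\sqrt j\,b_j\ge1$ and $\Lambda_j\le jb_j$. Hence
$$E_j\le C\varepsilon\sqrt j\,b_j\Lambda_j^{-2}\le C\varepsilon J^{1/4}b_j\Lambda_j^{-3/2}.$$
The sum over late $j$ is at most $C\varepsilon J^{1/4}\int_{63\sqrt J}^\infty x^{-3/2}dx\le C\varepsilon$. ∎

*Proof of Proposition 2.7.* The statement is symmetric in the two sides, so we may assume $\delta:=a-\mu_{-1}\ge0$. The left drifts are at least $\delta$, and the $m$th is at most $\delta+m^{-1/2}$. The right drifts are at least $-\delta$, and the $m$th is at most $m^{-1/2}-\delta$. Take all four paths independent.

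Let $\delta\le1/\beta$. By Lemma A.1(c,d), Lemma A.4 applies to the right walk with $V_0=L$. By Lemma A.2(a), $R^*$ has density at most $C/\sqrt m$. So Lemma A.4 also applies to the left walk, with $V=R^*-\beta U$ and with $0$ in place of $\delta$. Therefore
$$\begin{aligned}\mathbb P(R<L+\beta U)&=\mathbb P(R^*<L+\beta U)+O(\varepsilon)\\&=\mathbb P(R^*<L^*+\beta U)+O(\varepsilon)=\mathbb P(R^*<L^*)+O(\varepsilon).\end{aligned}$$
Taking $U\ge0$ bounds $\mathbb P(L\ge R)$ from above. Taking $U\le0$ bounds $\mathbb P(L>R)$ from below.

At $\delta=1/\beta$, all three probabilities in the proposition are therefore $O(\varepsilon)$, by Lemma A.2(b). They are non-increasing in $a$, which settles the case $\delta>1/\beta$. ∎

## Appendix B. Proof of Proposition 2.8

Consider one side, reflected if necessary so that its design points are $0<T_1<\dots<T_K<N$. Let $(d,\sigma)$ be its population profile, with $d\ge-\delta_0$ for some $\delta_0\ge0$. Put $\sigma=1$ outside $(0,N)$. Let $M^\circ$ and $M^*$ be the two Brownian depths on this side. Define
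$$J=\sup\{t>0:d(t)\le t^{-1/2}\},\qquad D=\int_0^Nd^-.$$
Thus $d\le J^{-1/2}$ before $J$, and $d\ge J^{-1/2}$ after $J$.

Put $A(t)=\int_0^t\sigma^2$ and $g_\pm(A(t))=\int_0^td^\pm$ for $t\ge0$. Let $g=g_+-g_-$. For $|\lambda|\le1/2$, define
$$\Phi_\lambda(v)=v+\lambda(v-J/4)^+,\qquad M^{(\lambda)}=\sup_{v\ge0}\{B(v)-g(\Phi_\lambda(v))\}.$$
Then $M^{(0)}$ has the law of $M^\circ$.

**Lemma B.1.** *The Kolmogorov distance between $M^{(\lambda)}$ and $M^\circ$ is at most $C|\lambda|$. They can be coupled so that $\mathbb E|M^{(\lambda)}-M^\circ|\le C|\lambda|\sqrt J$.*

*Proof.* Let $v_1=J/4$, let $\tilde B$ be an independent Brownian motion, and put $\Gamma(p)=\sup_{v\ge0}\{p\tilde B(v)-g(v_1+v)\}$. By scaling, $M^{(\lambda)}$ has the law of
$$\max\Big\{\sup_{v\le v_1}(B(v)-g(v)),\ B(v_1)+\Gamma\big((1+\lambda)^{-1/2}\big)\Big\}.$$
After $A(J)\le\kappa J$, the slope of $g$ is at least $1/(\kappa\sqrt J)$. Hence, for $0\le p\le2$,
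$$|\Gamma(p)-\Gamma(0)|\le\Theta:=\sup_{v\ge0}\Big\{2|\tilde B(v)|-\frac{(v-\kappa J)^+}{\kappa\sqrt J}\Big\},\qquad\mathbb E\Theta\le C\sqrt J.$$
The function $\Gamma$ is convex, so it is $4\Theta$-Lipschitz on $[1/2,3/2]$. This gives the coupling. The Kolmogorov bound follows by conditioning on $\tilde B$, because $B(v_1)$ has density at most $J^{-1/2}$. ∎

**Lemma B.2.** *Let $1\le w\le J$. There is a function $\eta$ of the design, with $\mathbb E\eta^2\le C/w$, for which the following holds on $\{\eta\le c\}$. Given the design, $M^*$ lies stochastically between $M^{(\lambda)}-\varsigma$ and $M^{(-\lambda)}+\varsigma$, where $\lambda=36\kappa\eta$ and $\varsigma=C\eta(\sqrt J+D+\delta_0w)$.*

*Proof.* Define
$$\eta=\sup_{0\le t\le N}\frac{1+|\#\{i:0<T_i\le t\}-t|+|\sum_{0<T_i\le t}\sigma^2(T_i)-A(t)|}{w+t}.$$
By symmetrization and Doob's inequality, the maximum of the numerator over $t\le x$ has second moment at most $C(1+x)$. Summing over $x=2^lw$ gives $\mathbb E\eta^2\le C/w$.

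Let $\vartheta(s)=T_{\lceil s\rceil}$ for $0<s\le K$, and $\vartheta(s)=N+s-K$ for $s>K$. The profile of $M^*$ is $(d\circ\vartheta,\sigma\circ\vartheta)$. Define $\hat A$, $\hat g_\pm$ and $\hat g$ from it as above. Fix $s$ and put $v=\hat A(s)\ge s$.

The definition of $\eta$ gives $|\vartheta(s)-s|\le\eta(w+\vartheta(s))$ and $|v-A(\vartheta(s))|\le\kappa\eta(w+\vartheta(s))$. For $\eta\le1/2$, this implies
$$|\vartheta(s)-s|\le2\eta(w+s),\qquad|v-A(s)|\le4\kappa\eta(w+s).\tag{B.1}$$

For the positive part, set $d^+=g_+=0$ on the negative half-line. For $x\le s$, the value $d^+(\vartheta(x))$ lies between $d^+(x\mp2\eta(w+s))$. Integrating over $x$ gives
$$g_+(v-h)\le\hat g_+(v)\le g_+(v+h),\qquad h=6\kappa\eta(w+v).$$
If $v\ge J/2$, then $h\le\lambda(v-J/4)$. If $v<J/2$, use the fact that $g_+$ is $J^{-1/2}$-Lipschitz on $(-\infty,J]$. In both cases,
$$g_+(\Phi_{-\lambda}(v))-C\eta\sqrt J\le\hat g_+(v)\le g_+(\Phi_\lambda(v))+C\eta\sqrt J.$$

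For the negative part, set $d^-=\delta_0$ on the negative half-line. By (B.1) and monotonicity,
$$\int_0^\infty|d^-(\vartheta(x))-d^-(x)|\,dx\le\frac{D+2\eta w\delta_0}{1-2\eta}-\frac{D-2\eta w\delta_0}{1+2\eta}\le C\eta(D+\delta_0w).$$
This bounds $|\hat g_-(v)-g_-(A(s))|$. Since $d^-(t)\le\min(\delta_0,D/t)$, we also have $g_-'(x)\le C(D+\delta_0w)/(w+x)$. The points $A(s)$ and $\Phi_{\pm\lambda}(v)$ are within $C\eta(w+v)$ of $v$. Hence $|\hat g_-(v)-g_-(\Phi_{\pm\lambda}(v))|\le C\eta(D+\delta_0w)$.

Together these give $g\circ\Phi_{-\lambda}-\varsigma\le\hat g\le g\circ\Phi_\lambda+\varsigma$, which proves the lemma. ∎

*Proof of Proposition 2.8.* Write $m=m_n$, which we may assume large. By symmetry, assume $\delta:=a-\mu(0)\ge0$. The left drift is at least $\delta$, and at most $\delta+m^{-1/2}$ on $(0,m)$. The right drift is at least $-\delta$, and at most $m^{-1/2}-\delta$ on $(0,m)$. By monotonicity in $a$ and Lemma A.2(b), it suffices to treat $\delta\le m^{-1/4}$.

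*The left side.* Here $\delta_0=D=0$ and $J\ge(\delta+m^{-1/2})^{-2}\ge\sqrt m/4$. Take $w=J$. On the event $\mathcal D$ of Section 2.3, $R^*$ has conditional density at most $C/\sqrt m$. By Lemmas B.1 and B.2, replacing $L^*$ by $L^\circ$ changes the probability by at most
$$C\sqrt{J/m}\;\mathbb E\eta+\mathbb P(\eta>c)+\mathbb P(\mathcal D^c)\le C/\sqrt m.$$

*The right side.* Here $\delta_0=\delta$, $J\ge m$ and $\delta m-\sqrt m\le D\le\delta J$. Take $w=m$, so that $\varsigma\le C\eta(\sqrt J+D)$. We claim that, for all $z>0$,
$$\mathbb P(|L^\circ-R^\circ|\le z)\le Cz/(\sqrt J+D).\tag{B.2}$$
Given this claim, the two lemmas show that replacing $R^*$ by $R^\circ$ costs at most $C\mathbb E\eta\le C/\sqrt m$. That proves the proposition.

By Lemma A.2(a), $R^\circ$ has density at most $C/\sqrt J$. This proves (B.2) if $D\le\sqrt J$. Suppose $D>\sqrt J$. We show that the density is at most $C/D$ on $[0,D/2]$.

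Let $S$ be the right population process. Let $t_1$ and $t_2$ be the first times at which $\int_0^td$ equals $-3D/4$ and $-D$. By convexity, $t_1\le3t_2/4\le3J/4$. Suppose $R^\circ\in[x,x+h]\subset[0,D/2]$, and let $\rho$ be the first time that $S=-x$.

- If $\rho\le t_1$, the martingale $h+\int_\rho^t\sigma\,dB$ stays non-negative until $t_2$ and reaches $D/4$. This has probability at most $4h/D$.
- If $\rho>t_1$, then $\int_0^{t_1}\sigma\,dB>D/4$, which has probability at most $C\sqrt J/D$. In this case $R^\circ=-S(t_1)+M_{t_1}$, where $M_{t_1}$ is independent of the past and has density at most $C/\sqrt J$.

The total is at most $Ch/D$. Finally, Lemma A.2(b) gives $\mathbb P(L^\circ>D/4)\le C/(\delta D)\le C\sqrt J/D$, because $\delta\sqrt J\ge D/\sqrt J>1$. Conditioning on $L^\circ$ proves (B.2) for $z\le D/4$. For larger $z$ it is trivial. ∎

## Appendix C. Proof of Theorem 2.3

We use the following consequence of Kolmogorov's inequality on dyadic blocks.

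**(T)** Let a walk or Brownian process have variance at most $K$ per unit time. Let its accumulated drift at time $t$ be at least $(\gamma t-Kk)/\sqrt k$, where $\gamma>0$. Then its depth is $O_p(\sqrt k)$ and is attained at a time $O_p(k)$. The tail bounds depend only on $\gamma$ and $K$.

Write $m=m_n$. Since $\mu(2m)-\mu(-2m)>(2m)^{-1/2}$, we can choose $a$ with
$$|a-\mu(0)|\le m^{-1/2},\qquad\mu(2m)-a\ge(8m)^{-1/2},\qquad a-\mu(-2m)\ge(8m)^{-1/2}.$$
On both sides the drift is then at least $-m^{-1/2}$. It is at most $2m^{-1/2}$ on $(0,m)$, and at least $(8m)^{-1/2}$ after $2m$.

*Part 1.* Let $Y_i=a+Y_i^0+e_i$, where the $e_i$ are independent fair coins with values in $\{0,1\}$. Choose $Y_i^0$ integer-valued, with conditional mean $f_{0,n}(X_i)-a-1/2$ and conditional variance $3/4$. To do so, round this mean randomly without bias, and add a symmetric $\{-1,0,1\}$-valued variable with the remaining variance. Then $\sigma_n\equiv1$ and $|\xi_i|\le5/2$.

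Let $k=\lfloor m/2\rfloor$. Let $\mathcal F$ contain the design and all other variables except the $2k$ coins $e_{\pm1},\dots,e_{\pm k}$. Form two auxiliary walks by replacing these coins with $1/2$.

With probability $1-O(1/m)$, the event $\mathcal D$ holds and $(-2m,2m)$ contains at most $5m$ design points. By (T) and Chebyshev's inequality, there is a universal $K$ and an $\mathcal F$-measurable event $\Omega\subset\mathcal D$ with $\mathbb P(\Omega)\ge1/2$ on which the following holds. Both auxiliary walks have depth at most $K\sqrt m$, and absolute value at most $K\sqrt m$ at time $k$. On $\Omega$,
$$L-R\ge\sum_{i\le k}(e_{-i}-\tfrac12)-\max_{j\le k}\Big|\sum_{i\le j}(e_i-\tfrac12)\Big|-2K\sqrt m.$$
For large $m$, the central limit theorem and Kolmogorov's inequality give $\mathbb P(L>R\,|\mathcal F)\ge c$ on $\Omega$. Symmetrically, $\mathbb P(L<R\,|\mathcal F)\ge c$.

Talagrand (1993, Theorem 1.1) implies the following. If a subset of $\{0,1\}^{2k}$ has uniform measure $p$, then its points that have a neighbor outside it have measure at least $cp(1-p)/\sqrt k$. Apply this to $\{L\le R\}$. The difference $L-R$ is an integer, and flipping one coin changes it by at most one. So $L=R$ at all these boundary points, and $\mathbb P(L=R,\Omega)\ge c/\sqrt m$.

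By Lemma A.1(b) and conditional independence of the two sides, $\mathbb P(L=R=0,\mathcal D)\le C/m$. The last implication in (5) completes the proof of Part 1.

*Part 2.* Let $P(v_-,v_+)$ be the value of $\mathbb P(Z_n>a)$ when the variance is $v_-$ to the left of $x_0$ and $v_+$ to the right. If $v_+=1$, then $R^\circ=O_p(\sqrt m)$ by (T). Also, $L^\circ$ is stochastically at least $\sqrt{v_-m}\,|B(1)|-2\sqrt m$. For a large universal $\kappa_0$, therefore, $P(\kappa_0,1)\ge3/4$. Symmetrically, $P(1,\kappa_0)\le1/4$.

Move from $(\kappa_0,1)$ through $(1,1)$ to $(1,\kappa_0)$ in at most $2\kappa_0/\epsilon$ steps of size at most $\epsilon$. Some step gives variance functions $v\le v'\le v+\epsilon$ with $|P(v)-P(v')|\ge\epsilon/(4\kappa_0)$.

Consider two error laws. The first is Gaussian with variance $v$. The second adds a symmetric three-point variable of variance $v'-v$ that is non-zero with probability at most $\epsilon/(8\kappa_0n)$. The two sample laws are within $\epsilon/(8\kappa_0)$ in total variation. So one of them has $\Delta_n\ge\epsilon/(16\kappa_0)$. Both have $\ell_n\le C(m^{-1/2}+\epsilon)\le C\epsilon$. ∎

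## Appendix D. Proofs for Section 2.2

### D.1. Proof of Corollary 2.4

Put $k_n=n/s_n$ and $\psi_n(t)=\sqrt{k_n}(\mu_n(h_0k_nt)-f_{0,n}(x_0))$. The density assumption gives $s_n(x_n(h_0k_nt)-x_0)\to t$. By (2) and monotonicity, $\psi_n\to\psi$ at the continuity points of $\psi$. The quantity $t(\psi(t)-\psi(-t))^2$ tends to $0$ as $t\downarrow0$, and to $\infty$ as $t\to\infty$. Hence $m_n\asymp k_n$.

Fix $z$ in the non-empty interval $(\psi(-\infty),\psi(\infty))$, and take $a=f_{0,n}(x_0)+z/\sqrt{k_n}$. Both drifts are at least $-|z|/\sqrt{k_n}$. For some $\gamma,K>0$ and all large $n$, they are at least $\gamma/\sqrt{k_n}$ after $Kk_n$. By (T), the depths $L,R,L^\circ,R^\circ$ are attained at times $O_p(k_n)$.

We may therefore replace the errors outside a small fixed neighborhood of $x_0$ by $N(0,\sigma_0^2)$ variables. This changes $(L,R)$ with probability $o(1)$. Now (B1) holds for large $n$, with $\underline\sigma=\sigma_0/2$ and a fixed $\kappa$. Condition (4) gives $\ell_n\to0$. By (5) and (7),
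$$\mathbb P(\widehat f_n(x_0)>a)=\mathbb P(L^\circ>R^\circ)+o(1).$$

Rescale time by $h_0k_n$ and space by $h_0\sqrt{k_n}$. The Brownian noise can be realized so that it converges locally uniformly to $\sigma_0h_0^{-1/2}B$. The functions $\int_0^t\psi_n$ are monotone on each half-line. They converge to $\int_0^t\psi$ locally uniformly in the interior of the interval where the limit is finite, and to $\infty$ outside its closure. So the minima over $[0,K']$ and $[-K',0]$ converge for each $K'$.

By (T), the rescaled pair $(L^\circ,R^\circ)$ thus converges in law to the two depths $(L_z,R_z)$ of $\sigma_0h_0^{-1/2}B(t)+\int_0^t\psi-zt$. These are independent and continuous. Therefore
$$\mathbb P(\widehat f_n(x_0)>a)\to\mathbb P(L_z>R_z)=\mathbb P(Z>z),$$
where $Z$ is the right side of (3).

As $z\uparrow\psi(\infty)$, $R_z\uparrow\infty$ almost surely while $L_z$ decreases. So $\mathbb P(Z>z)\to0$. Similarly, $\mathbb P(Z>z)\to1$ as $z\downarrow\psi(-\infty)$. This proves (3). The last assertion follows from Theorem 2.1. ∎

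### D.2. Proof of Corollary 2.6

Constants may now depend on the data distribution. By scaling, take $\sigma_0=1$. Put $r_n=n^{-1/(2\theta+1)}$. Then $m_n\asymp r_n^{-2\theta}$, so $\Delta_n=O(r_n^{(p-2)\theta})$.

The variable $r_n^{-\theta}(Z_n-f_0(x_0))$ is the slope functional of $B(t)+\int_0^t\psi_n$, where $\psi_n(t)=r_n^{-\theta}(\mu_n(nr_nt)-f_0(x_0))$. With $\psi(t)=A|t|^\theta\mathrm{sgn}(t)$,
$$|\psi_n(t)-\psi(t)|\le Cr_n^\gamma|t|^{\theta+\gamma}\le|\psi(t)|/2\qquad\text{for }|t|\le c/r_n.$$
Let $P_1$ and $P_2$ be the path laws with drifts $\psi_n$ and $\psi$. Let $W$ be the slope functional, and let $W_K$ be its version on $[-K,K]$. We claim that
$$P_i(W_K\ne W)\le C\exp(-cK^{2\theta}),\qquad1\le K\le c/r_n,\quad i=1,2.\tag{D.1}$$

Put $z=\psi(K/2)/4$. The switching argument and Lemma A.2(b) give $|W_K|<z$, except with probability $Ce^{-cz^2}$. After $K/2$ the drift is at least $2z$. So, except with probability $Ce^{-cz^2}$, the path after $K$ stays above the line of slope $z$ through its value at $K/2$. The analogous statement holds on the left. On these events, the supporting lines of the restricted minorant just to the left of zero lie below the whole path. Hence $W_K=W$, which proves (D.1).

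Let $p_1$ and $p_2$ be densities of the two path laws restricted to $[-K,K]$. The Cameron–Martin formula gives
$$\|\sqrt{p_1}-\sqrt{p_2}\|_2\le\tfrac12\|\psi_n-\psi\|_{L^2[-K,K]}\le Cr_n^\gamma K^{\theta+\gamma+1/2}.$$
Let $F_K=\mathbf 1\{W_K\le y\}-\mathbf 1\{W_{K/2}\le y\}$. By the Cauchy–Schwarz inequality and (D.1),
$$\Big|\int F_K\,d(P_1-P_2)\Big|\le\|\sqrt{p_1}-\sqrt{p_2}\|_2\sum_{i=1}^2P_i(F_K\ne0)^{1/2}\le Cr_n^\gamma K^{\theta+\gamma+1/2}e^{-cK^{2\theta}}.$$
Sum over $K=2,4,\dots$, up to the largest power of two below $c/r_n$. The initial term $\mathbf 1\{W_1\le y\}$ contributes $O(r_n^\gamma)$, and the remainder is exponentially small by (D.1). Thus $|P_1(W\le y)-P_2(W\le y)|\le Cr_n^\gamma$ uniformly in $y$, which completes the proof. ∎
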